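# One Scale Beyond the Smallest: Exact Optimal Designs for Learning Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a large model from a scaling law requires choosing which small models to pay for. A recent theorem shows that, for a law with one design factor, the optimal choice under a compute budget needs at most two scales besides the smallest. We strengthen this result in three ways. First, when cost is a power of model size and the task is one of extrapolation, *one* such scale suffices, and its value follows in closed form from the numbers of runs. A second scale can be optimal only if extrapolation loses the equivalent of fewer than $6/5$ observations, and this constant is sharp. Second, in the same setting an exact optimum can be found with $O(K\log K)$ evaluations of an explicit formula, where $K$ is the largest affordable number of runs. The earlier algorithm needs on the order of $K^3$ one-dimensional searches. Third, for the full class of costs in the earlier theorem, we treat laws with any number $p$ of factors. An optimal design needs at most $(p^2+5p+2)/2$ distinct configurations, whatever the budget, and some instances require $\lfloor (p+1)^2/4\rfloor$.

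## 1 Introduction

Scaling laws relate the performance of a language model to factors such as its parameter count and training data (Kaplan et al., 2020; Hoffmann et al., 2022). They are fitted on small models and applied to large ones. The small models are costly too, and their choice determines the variance of the prediction.

The paper *Extrapolating Large Models from the Small: Optimal Learning of Scaling Laws*, cited below as ELM, poses this choice as an optimization problem. Its main result (Theorem 6.1) concerns one design factor, measured so that the smallest admissible model has scale $0$. If the cost and its second derivative are non-negative and increasing, an optimal design needs at most two non-zero scales.

Two questions remain. First, is the second non-zero scale needed? ELM's numerical examples with freely chosen sizes show at most one. Second, what happens with several factors? ELM formulates the law in $p$ dimensions, but its proof reduces the objective to a scalar variance. Both questions are difficult because runs come in whole numbers. A leftover budget may be best spent on a configuration that would be useless if fractional runs were allowed.

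We make three contributions. First, for power-law costs, the family used in all of ELM's experiments, we reduce two non-zero scales to one (Theorem 4.1). It suffices that the existing models be smaller than the target and that the budget cannot pay for the target. If the target costs at least 22 times as much as the smallest model, any budget is allowed. The proof rests on a criterion with a best possible constant (Theorem 4.3). Second, we obtain a nearly linear exact algorithm (Proposition 4.5). Third, we extend the structure theorem to $p$ factors under ELM's cost assumption, and show that the worst-case number of configurations is $\Theta(p^2)$ (Theorems 5.1 and 5.2).

Section 2 discusses earlier work and Section 3 states the problem. Sections 4 and 5 treat one factor and several factors, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

Several recent papers study how to choose the runs behind a scaling law. Li et al. (2026) select runs sequentially from a finite pool, Zhang et al. (2026) use a greedy I-optimal design, and Kricheli et al. (2026) examine the coverage of tokens-per-parameter ratios. ELM is the closest work, since it characterizes the exact optimum over continuous sizes. We adopt its objective and its cost assumption.

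Classical design theory gives small supports for *approximate* designs, in which multiplicities are real numbers. This includes the geometry of Elfving (1952), who also considered costs, and the de la Garza phenomenon (de la Garza, 1954; Yang, 2010; Dette & Schorning, 2013). Dette et al. (2020) treat several factors. Two-point approximate designs for a straight line are therefore familiar. These results do not determine the integer optimum, which can have a larger support, as our examples show.

On the technical side, the equal variable method (Cîrtoaje, 2007; Brady, 2011) shows that extremizers of symmetric sums under moment constraints have prescribed multiplicities. Our preliminary observation that a middle scale is used only once is of this known type. Removing that last run takes a different argument, because we must let the mean of the design vary, while that method and ELM's proof hold it fixed. We linearize the ratio objective as in Dinkelbach (1967). Our count of exceptional runs for several factors is in the spirit of the Shapley–Folkman lemma.

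## 3 The Design Problem

**Background.** A model is described by $x\in[0,\infty)^p$, for example its log size and log token count relative to a baseline. Its response is a linear function of $f(x)=(1,x)$ plus independent noise, whose variance we normalize to one. We have $M\ge0$ existing models $X_1,\dots,X_M$. A *design* adds $k\ge0$ *runs* $X_{M+1},\dots,X_n$, where $n=M+k$. Put $H=\sum_{i\le n}f(X_i)f(X_i)^\top$. The least-squares variance for a linear functional $b$ of the coefficients is

$$V(b)=\min\Big\{\|u\|^2:\sum_{i\le n}u_if(X_i)=b\Big\}=\sup_{\varepsilon>0}\,b^\top(H+\varepsilon I)^{-1}b. \tag{1}$$

This is $b^\top H^{-1}b$ when $H$ is invertible, and it is infinite when $b$ is not estimable.

**Objective Function.** The target $Z$ has a distribution $W$ with bounded support. Write $|x|=x_1+\dots+x_p$. A design is *optimal* if it solves

$$\min_{k,\;X_{M+1},\dots,X_{M+k}}\;R=\mathbb E\,V(f(Z))\qquad\text{s.t.}\qquad\sum_{i>M}c(|X_i|)\le C. \tag{2}$$

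We assume that some feasible design has finite risk $R$. For $p=1$ this is ELM's problem (4). Rescaling the coordinates covers costs that depend on any positively weighted sum of the factors, such as the FLOP count $6ND$.

**Assumption 1.** The function $c\in C^2[0,\infty)$ and its second derivative are non-negative and strictly increasing, and $c(0)>0$.

This is ELM's assumption together with $c(0)>0$, which its algorithm also needs in order to bound $k$.

## 4 One Non-Zero Scale Suffices

In this section $p=1$, and $W$ has mean $\mu$ and variance $v$. The *scales* of a design are the distinct values of its runs. A cost that is a power of model size, plus an optional fixed overhead, has the form $c_0+c_1e^{\kappa x}$ with $\kappa>0$. Changing the unit of $x$ does not affect prediction variances, so we write

$$c(x)=c_0+c_1e^x,\qquad c_0\ge0,\quad c_1>0. \tag{3}$$

**Theorem 4.1** (One Scale). *Let the cost be (3), and let every existing model satisfy $X_i<\mu$. Suppose that either*

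*(a) $C<c(\mu)$; or*

*(b) $c_0=0$ and $c(\mu)\ge22\,c(0)$, with $C$ arbitrary.*

*Then every optimal design has at most one non-zero scale. If $m\ge1$ of its $k$ runs are non-zero, it spends the whole budget, so their common scale is*

$$\beta_{k,m}=\log\Big(1+\frac{C-k\,c(0)}{c_1m}\Big). \tag{4}$$

ELM's simulation has $c(x)=0.3e^x$ and targets in $(4,7)$, so it falls under (b). The design reported there, with four runs near $0$ and two near $2.2$, has the predicted form.

**Extrapolation Loss.** Averaging $1/R$ direct observations of a target would give variance $R$. In analogy with ELM's equivalent sample size, we call

$$\Lambda=n-1/R$$

the *extrapolation loss* of a design. It counts the observations lost by measuring away from the target. We always have $\Lambda\ge0$, because the weights in (1) for $b=f(z)$ sum to one. For general costs we have the following preliminary fact.

**Proposition 4.2.** *Under Assumption 1, an optimal design with $\Lambda>0$ has at most two non-zero scales. If it has two, the smaller is used exactly once. If $\Lambda>1$ and some run is non-zero, the whole budget is spent.*

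For power-law costs, a small loss already excludes the middle run.

**Theorem 4.3** (Sharp Criterion). *Under the cost (3), an optimal design with $\Lambda\ge6/5$ has at most one non-zero scale, for any budget, target distribution and existing models. Conversely, for every $\Lambda_0<6/5$ sufficiently close to $6/5$, there is an instance with $c(x)=e^x$ whose unique optimal design has two non-zero scales and $\Lambda=\Lambda_0$.*

To see the idea, move some budget between the middle run and the large runs. At an optimum this has no first-order effect. At second order there is a gain from the change in spread, and a penalty proportional to $1/\Lambda$ from the change in mean. For exponential cost the comparison reduces to an inequality in one variable, and the gain wins whenever $1/\Lambda\le5/6$.

To allow arbitrary budgets in Theorem 4.1(b), we also need an absolute bound on the size of an optimal run.

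**Proposition 4.4** (Size Cap). *If $c(x)=c_1e^x$, every run of every optimal design satisfies $X_i<3$. It therefore costs less than $e^3\approx20.1$ times the smallest model.*

*Remark* 1 (Assumption 1 Alone Is Not Enough). Take $c(x)=2+x+x^{1000}$, $C=5.5$, eight existing models at $0$, and a single target $\mu\ge25$. Then $k\le2$. Let $S$ be the centered sum of squares of all the $X_i$. The designs $(x)$, $(0,x)$ and $(x,x)$ have $S=\frac89x^2$, $0.9x^2$ and $1.6x^2$. They require $x\le3.5^{1/1000}$, $x\le1$ and $x\le0.75$, respectively. In each case $S\le0.9$, so (5) below gives $R\ge(\mu-1)^2/0.9$. The feasible design $(0.5,0.99)$ has $S>1$ and $R\le0.1+\mu^2$, which is smaller. Thus two non-zero scales can be necessary under Assumption 1, however distant the target.

**Implication for Computation.** Let $K=\lfloor C/c(0)\rfloor$. ELM's algorithm performs a continuous search for each of $\Theta(K^3)$ integer triples. Theorem 4.1 removes the continuous search and one integer. A second integer can be found by bisection.

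**Proposition 4.5.** *Under the hypotheses of Theorem 4.1, an optimal design can be found with $O(K\log K)$ evaluations of the explicit formulas (4) and (5).*

## 5 Scaling Laws with Several Factors

With fractional multiplicities, no run needs to leave the coordinate axes. Indeed, $x$ is a convex combination of the equally costly points $|x|e_j$, and $x\mapsto f(x)f(x)^\top$ is matrix convex (compare Dette et al., 2020). Whole runs cannot be split in this way. Nevertheless, the number of runs outside a fixed set of axis points can be bounded independently of the budget.

**Theorem 5.1** (Structure for $p$ Factors). *Under Assumption 1, there are an optimal design and numbers $\beta_1,\dots,\beta_p\ge0$ such that all but at most $p(p+3)/2$ runs lie in*

$$\{0,\ \beta_1e_1,\ \dots,\ \beta_pe_p\}.$$

*This design has at most $(p^2+5p+2)/2$ distinct configurations. If $W$ is not concentrated on an affine hyperplane, every optimal design has this form, with exceptional runs that are pairwise distinct and at most one of them on each axis.*

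For $p=1$, the last clause gives ELM's three scales, with the middle one used once. For large $p$ one might hope for a bound linear in the number of parameters. This is false, even for power-law costs and arbitrarily distant targets.

**Theorem 5.2** (Quadratic Lower Bound). *For every $p\ge2$ and $L\ge1$, there is an instance with $c(x)=e^x$, budget $C\le2(p+1)^2$, and targets $Z\in[0,\infty)^p$ satisfying $|Z|\ge2L$, in which every optimal design has at least $\lfloor(p+1)^2/4\rfloor$ distinct configurations.*

In the construction, about half of the factors divide the runs into groups. The other factors have small target values. To estimate their effects without harming the main prediction, each must be varied separately within every group. The optimum is thus forced to approach a full two-way layout.

## 6 Conclusion and Further Remarks

For a one-factor law with power-law cost, optimal extrapolation uses only the smallest model and one other size. With $p$ factors, at most $p+1$ configurations need to be replicated, but the total number of configurations can be quadratic in $p$.

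Some limitations remain. Like ELM, we assume a correctly specified linear law with constant noise variance. A two-point design cannot detect curvature, so testing the law requires further sizes. Our algorithm is nearly linear in $K$, but is not polynomial in $\log K$. Finally, the leading constant for several factors lies between $1/4$ and $1/2$, and we have not determined it.

## A Missing Proofs

We use the standard necessary conditions for a constrained maximum (Nocedal & Wright, 2006, Chapter 12).

**Optimality conditions.** Let $F$ and $g$ be $C^2$. Suppose that $x$ locally maximizes $F$ subject to $g\le C$, and that $\nabla g(x)\ne0$. Then there is $\lambda\ge0$ such that $\nabla F=\lambda\nabla g$, $\lambda(g-C)=0$, and

$$\delta^\top\nabla^2(F-\lambda g)\,\delta\le0\quad\text{whenever}\quad\lambda\,\nabla g\cdot\delta=0.$$

When $\lambda=0$ this covers every $\delta$, since one of $\pm\delta$ lies in the critical cone. We always fix $k$, vary only the positive coordinates of the runs, and take $g$ to be the total cost. Its gradient is non-zero because $c'>0$ on $(0,\infty)$. If there are no positive coordinates, the structural claims are trivial.

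We prove Theorem 4.1 after its three ingredients.

**Proof of Proposition 4.2.**

*Proof.* Let $\overline X$ be the mean of all $n$ models, and put $S=\sum_{i\le n}(X_i-\overline X)^2$ and $E=(\mu-\overline X)^2+v$. If $S=0$, finite risk forces $Z=\overline X$ almost surely, and then $\Lambda=0$. So $S>0$, and

$$R=\frac1n+\rho,\qquad\rho=\frac ES. \tag{5}$$

Since $\Lambda>0$, we have $\rho>0$. At the optimal design, define the constants

$$\gamma=\frac1n+\frac1{n^2\rho}=\frac1\Lambda,\qquad\xi=\overline X-\frac{\mu-\overline X}{n\rho}. \tag{6}$$

Hold $\rho$ at its optimal value. Every feasible design with the same $k$ has $E\ge\rho S$, so the optimum maximizes the quadratic function $F=(S-E/\rho)/2$. At the optimum $\partial F/\partial X_i=X_i-\xi$, and the Hessian of $F$ is $I-\gamma\mathbf 1\mathbf 1^\top$. The optimality conditions give $\lambda\ge0$ such that every non-zero run satisfies

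$$X_i-\xi=\lambda c'(X_i). \tag{7}$$

They also give

$$\sum_i\big(1-\lambda c''(X_i)\big)\delta_i^2\le\gamma\Big(\sum_i\delta_i\Big)^2\quad\text{whenever}\quad\lambda\sum_ic'(X_i)\delta_i=0, \tag{8}$$

with sums over the non-zero runs.

Suppose that some run is non-zero. If $\lambda=0$, then (7) allows only one non-zero scale. Applying (8) to a coordinate vector then gives $\gamma\ge1$. Hence $\Lambda>1$ implies $\lambda>0$, and the budget is spent.

If $\lambda>0$, the function $x-\xi-\lambda c'(x)$ is strictly concave, so it has at most two zeros. If there are two, $\alpha<\beta$, its derivative $1-\lambda c''(\alpha)$ at $\alpha$ is positive. Two runs at $\alpha$, perturbed by $+1$ and $-1$, would violate (8). $\square$

**Proof of Theorem 4.3.**

*Proof.* **Step 1: Moving budget between the scales.** Suppose that an optimal design with $\Lambda>0$ has non-zero scales $\alpha<\beta$. Then $\lambda>0$, one run is at $\alpha$, and $m\ge1$ runs are at $\beta$. Put

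$$s=\beta-\alpha,\qquad t=e^{-s},\qquad a=\alpha-\xi,\qquad b=\beta-\xi.$$

Since $c'=c''=c_1e^x$, equation (7) gives $a=\lambda c''(\alpha)$, $b=\lambda c''(\beta)$ and $a=tb$. Together with $b-a=s$, this yields

$$0<a=\frac{st}{1-t}<1<b=\frac s{1-t},\qquad a+b=s\coth\frac s2>2. \tag{9}$$

In (8), take $\delta_i=1$ at $\alpha$ and $\delta_i=-t/m$ at each copy of $\beta$. This is admissible because $c'(\alpha)=tc'(\beta)$. Using $b>1$ and $m\ge1$, we obtain

$$\gamma(1-t)^2\ge1-a-\frac{(b-1)t^2}m\ge1+t^2-\frac{st(1+t)}{1-t}. \tag{10}$$

**Step 2: A one-variable inequality.** The right side of (10) exceeds $\frac56(1-t)^2$ exactly when

$$\omega(t):=\frac{(1-t)(1+10t+t^2)}{t(1+t)}+6\log t>0.$$

The fraction equals $-t-8+1/t+16/(1+t)$. Therefore

$$\omega'(t)=-1-\frac1{t^2}-\frac{16}{(1+t)^2}+\frac6t=-\frac{(1-t)^4}{t^2(1+t)^2}.$$

As $\omega(1)=0$, we have $\omega>0$ on $(0,1)$. Hence $\gamma>5/6$, that is, $\Lambda<6/5$. This proves the first claim.

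**Step 3: Sharpness.** Put $\gamma=1/\Lambda_0>5/6$ and $\rho=1/(9\gamma-3)$. Take $c(x)=e^x$, one existing model $X_1=6$, and $C=e^\varepsilon+e^{2\varepsilon}$ for small $\varepsilon>0$. Our candidate design is $(\varepsilon,2\varepsilon)$. Using its values of $\overline X$ and $S$, set

$$\xi=\varepsilon-\frac\varepsilon{e^\varepsilon-1},\qquad\mu=\overline X+3\rho(\overline X-\xi),\qquad v=\rho S-(\mu-\overline X)^2.$$

As $(\gamma,\varepsilon)\to(5/6,0)$, we have $(\rho,\overline X,S,\xi,\mu,v)\to(2/9,\,2,\,24,\,-1,\,4,\,4/3)$. Near this limit we may take $W$ uniform on the two points $\mu\pm\sqrt v$. The candidate then satisfies (5) and (6), so its loss is $\Lambda_0$. It also satisfies (7), because $2\varepsilon-\xi=e^\varepsilon(\varepsilon-\xi)$.

Since $C<3$, we have $k\le2$. The risk is infinite for $k=0$. For $k=1$ we have $S\le18$, so the risk is at least $1/2+v/18\to31/54$. The candidate's risk tends to $30/54$. Hence $k=2$ is optimal near the limit.

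Now fix such a $\gamma$ and let $\varepsilon\to0$. The feasible set for $k=2$ shrinks to the origin, and both partial derivatives of $F=(S-E/\rho)/2$ tend to $1$ uniformly on it. So every maximizer of $F$ spends the budget. Up to order, such designs are

$$\log(C/2)-\ell\pm\theta,\qquad\ell=\log\cosh\theta,\quad\theta\ge0.$$

From the Hessian of $F$, its restriction to this curve is $\theta^2+(1-2\gamma)\ell^2$ plus an affine function of $\ell$. Near zero, $\theta^2=2\ell+\frac23\ell^2+\cdots$ is analytic in $\ell$. Thus, for small $\varepsilon$,

$$\frac{d^2F}{d\ell^2}=\frac{10}3-4\gamma+O(\ell)<0$$

on the whole feasible curve. The candidate has $\theta=\varepsilon/2>0$ and is stationary by (7), so it is the unique maximizer. There $F=0$. Every other design with $k=2$ therefore has $E>\rho S$ and a larger risk. $\square$

**Proof of Proposition 4.4.**

*Proof.* Suppose that a run has $x\ge3$. Replace it by two runs at $0$ and two at $x'=11x/15$. This lowers the cost, since $2e^{-x}+2e^{-4x/15}$ is decreasing and $2+2e^{2.2}<20.06<e^3$.

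We have $f(x)=2\cdot\frac{15}{22}f(x')-2\cdot\frac2{11}f(0)$, and the squares of these four weights sum to $241/242$. Let $B=2f(0)f(0)^\top+2f(x')f(x')^\top\succ0$. Cauchy–Schwarz gives $f(x)f(x)^\top\preceq\frac{241}{242}B$. The new information matrix therefore satisfies $H'\succeq H+B/242\succeq(1+\eta)H$ for some $\eta>0$. By (1), the new risk is at most $R/(1+\eta)<R$, a contradiction. $\square$

**Proof of Theorem 4.1.**

*Proof.* **Step 1: The loss exceeds one.** Every run is smaller than $\mu$. In case (a) this follows from the budget. In case (b) it follows from Proposition 4.4, since $\mu\ge\log22>3.09$. Thus $d_i=\mu-X_i>0$ for all $i\le n$. Finite risk then requires $S>0$, and so $n\ge2$. Put $D=\sum_id_i$. From (5) and $D^2\le n\sum_id_i^2$,

$$\Lambda=\frac{n^2E}{nE+S}=\frac{D^2+n^2v}{\sum_id_i^2+nv}\ge\frac{D^2}{\sum_id_i^2}>1. \tag{11}$$

By Proposition 4.2, the budget is spent if any run is non-zero. It remains to exclude two non-zero scales.

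**Step 2: Two scales would lie next to the target.** Suppose there are two. Use the notation of (9), and put $\Delta=\mu-\beta>0$ and $\nu=\mu-\xi=b+\Delta$. Equation (6) gives $\nu=\gamma D$. By Theorem 4.3 and (11),

$$D<\tfrac65\nu,\qquad\sum_id_i(d_i-\nu)\ge0.$$

The run at $\alpha$ has $d_i=\Delta+s=\nu-a$, and a run at $\beta$ has $d_i=\Delta=\nu-b$. The other $n-2$ distances sum to $D'=D-2\Delta-s\ge0$, so their squares sum to at most $D'^2$. Using (9), we get

$$D'(D'-\nu)\ge a(\Delta+s)+b\Delta>2\Delta. \tag{12}$$

In particular $D'>\nu$. Also $\nu=a+s+\Delta<1+s+\Delta$. Combining this with $D<6\nu/5$ gives

$$0<D'-\nu<\frac{1-9\Delta-4s}5,\qquad D'<\frac{6+s}5.$$

Substituting into (12) yields $50\Delta<(1-9\Delta-4s)(6+s)<6(1-9\Delta)$. Consequently

$$\Delta<3/52<0.06\qquad\text{and}\qquad s<1/4.$$

**Step 3: Contradiction.** In case (a), $c(\alpha)+c(\beta)<c(\mu)$ and $c_0\ge0$ imply $e^\alpha+e^\beta<e^\mu$. Then $\Delta>\log(1+e^{-s})>\log1.75$. In case (b), $\beta<3$ gives $\Delta>0.09$. Both contradict Step 2. Formula (4) follows by solving the budget equation. $\square$

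**Proof of Proposition 4.5.**

*Proof.* Fix $k\le K$ and put $B=(C-kc(0))/c_1$. If $B=0$, only $m=0$ is possible. Otherwise evaluate $m=0$ and $m=k$ directly, discarding designs with $S=0$, whose risk is infinite here. For real $m\in[1,k-1]$, define $\beta$ by (4) and put $T=m\beta$. Then

$$T=\frac B{g(\beta)},\qquad g(\beta)=\frac{e^\beta-1}\beta=\int_0^1e^{u\beta}\,du,$$

and $g,g',g''>0$. As $m$ increases, $\beta$ decreases and $T$ increases. Moreover,

$$\frac{d(m\beta^2)}{dT}=\beta-\frac g{g'},\qquad\frac d{d\beta}\Big(\beta-\frac g{g'}\Big)=\frac{gg''}{g'^2}>0.$$

So $m\beta^2$ is concave in $T$. It follows that

$$S=\sum_{i\le M}X_i^2+m\beta^2-\frac1n\Big(\sum_{i\le M}X_i+T\Big)^2$$

is concave in $T$. It is also positive, and $E$ is strictly convex in $T$.

Write $\rho_m=E/S$, and let $r=\max(\rho_m,\rho_{m+2})$. The strictly convex function $E-rS$ is non-positive at the values of $T$ for $m$ and $m+2$, so $\rho_{m+1}<r$. Hence $\rho_m\le\rho_{m+1}$ implies $\rho_{m+1}<\rho_{m+2}$. The first integer $m$ with $\rho_m\le\rho_{m+1}$, or $k-1$ if there is none, is therefore a minimizer on $\{1,\dots,k-1\}$. Bisection finds it in $O(\log K)$ evaluations. By Theorem 4.1, the best design found over all $k$ is optimal. $\square$

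**Proof of Theorem 5.1.**

*Proof.* Let $A=\mathbb Ef(Z)f(Z)^\top$. First suppose that $W$ is not concentrated on a hyperplane. Then $A\succ0$, and an optimal design has $H\succ0$ and $R=\operatorname{tr}(AH^{-1})$.

**Step 1: A second-order condition.** Put $G=H^{-1}AH^{-1}\succ0$. Perturb each run to $X_i+\tau\delta_i$, where $\delta_i$ is supported on the positive coordinates of $X_i$. Write $\hat\delta_i=(0,\delta_i)$ and

$$\dot H=\sum_{i>M}\big(f(X_i)\hat\delta_i^\top+\hat\delta_if(X_i)^\top\big).$$

Expanding the inverse gives

$$R(\tau)=R-\tau\operatorname{tr}(G\dot H)+\tau^2\Big[\operatorname{tr}(G\dot HH^{-1}\dot H)-\sum_i\hat\delta_i^\top G\hat\delta_i\Big]+O(\tau^3).$$

Apply the optimality conditions to $-R$, and let $\phi(x)=f(x)^\top Gf(x)-\lambda c(|x|)$. The first-order condition says that $\partial_j\phi(X_i)=0$ for each positive coordinate $j$ of each run. Hence $\lambda$ times the first variation of the cost equals $\operatorname{tr}(G\dot H)$. The second-order condition therefore gives

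$$\sum_{i>M}\delta_i^\top\nabla^2\phi(X_i)\,\delta_i\le0\qquad\text{whenever }\dot H=0. \tag{13}$$

**Step 2: Counting unstable runs.** Call a run *unstable* if $w_i^\top\nabla^2\phi(X_i)w_i>0$ for some $w_i$ supported on its positive coordinates. Two unstable runs cannot coincide, since perturbing them by $w_i$ and $-w_i$ would violate (13).

The matrices $f(X_i)\hat w_i^\top+\hat w_if(X_i)^\top$ are symmetric with top-left entry zero. They lie in a space of dimension $p(p+3)/2$. If there were more unstable runs than this, the matrices would satisfy a nontrivial linear relation with coefficients $t_i$. The choice $\delta_i=t_iw_i$ would violate (13).

**Step 3: Locating the other runs.** A run with two positive coordinates $j\ne l$ is unstable. Indeed, $w=e_j-e_l$ preserves $|x|$, so $w^\top\nabla^2\phi\,w=2\hat w^\top G\hat w>0$.

A run $te_j$ with $t>0$ is a zero of $\psi_j(t)=\frac d{dt}\phi(te_j)$. This function is $-\lambda c'(t)$ plus an affine function with positive slope. If $\lambda=0$, it has at most one zero. If $\lambda>0$, it is strictly concave and has at most two zeros. When it has two, $\psi_j'$ is positive at the smaller and negative at the larger. Each axis thus carries at most one unstable run and at most one other non-zero location, which we call $\beta_je_j$. This proves all the claims about an optimal design when $A\succ0$.

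**Step 4: Existence, and general $W$.** For $\varepsilon>0$, minimize

$$R_\varepsilon=\operatorname{tr}\big((A+\varepsilon^2I)(H+\varepsilon I)^{-1}\big).$$

The feasible designs form a finite union of compact sets, so a minimizer exists. Let $H_\varepsilon$ be its information matrix. Steps 1–3 apply unchanged with $A+\varepsilon^2I$ and $H+\varepsilon I$ in place of $A$ and $H$.

Along a subsequence $\varepsilon\to0$, the number of runs is constant, the runs converge, and each keeps its label (origin, $\beta_je_j$, or exceptional). The limit is feasible and has the stated form. For any feasible design with risk $R'$ and any $\varepsilon'>\varepsilon$,

$$\operatorname{tr}\big(A(H_\varepsilon+\varepsilon'I)^{-1}\big)\le\min R_\varepsilon\le R'+(p+1)\varepsilon.$$

Let $\varepsilon\to0$ and then $\varepsilon'\to0$. By (1) and monotone convergence, the limit design has risk at most $R'$. It is therefore optimal. $\square$

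**Proof of Theorem 5.2.**

*Proof.* **Step 1: The instance.** Put $q=\lfloor(p+1)/2\rfloor$, $r=p-q$ and $N=r+1$, so that $qN=\lfloor(p+1)^2/4\rfloor$. Split $\mathbb R^p=\mathbb R^q\times\mathbb R^r$. For small $\eta>0$, let $\tau=\sqrt\eta$ and

$$z_j=(2e_j,\ \eta\mathbf 1)\quad(j\le q),\qquad a_l=\big(0,\ \eta(Ne_l-\mathbf 1)\big)\quad(l\le r).$$

Let $Z=L(z_j\pm\sqrt\tau\,a_l)$, with $j$, $l$ and the sign independent and uniform. Place $M=\lceil1/\eta\rceil$ existing models at the origin, and set $C=qNe^{2+N\eta}$. For small $\eta$ the targets and budget satisfy the stated bounds. By (1) and the parallelogram identity,

$$R=\frac1q\sum_jV(f(Lz_j))+\frac\tau r\sum_lV((0,La_l)).$$

**Step 2: A trial design.** Write each run as $X_i=(h_i,\eta y_i)$. From now on, sums over $i$ range over runs only. For each $j$, take a group of $N$ runs with $h_i=2e_j$ and $y_i=0,Ne_1,\dots,Ne_r$. This design is feasible.

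To estimate $f(Lz_j)$, give weight $L/N$ to each run in group $j$ and weight $(1-L)/M$ to each existing model. To estimate $(0,La_l)$, give run $i$ the weight $L(y_{il}-1)/(qN)$. Both choices satisfy the constraint in (1). They show that the optimal risk obeys

$$\frac R{L^2}\le\frac1N+\eta+\tau\,\frac{N-1}{qN}. \tag{14}$$

**Step 3: A lower bound.** Take any optimal design. Restrict its minimizing weights in (1) to the runs, and divide them by $L$. Since the existing models are at the origin, this gives vectors $u^j$ and $w^l$ with

$$\sum_iu_i^jX_i=z_j,\qquad\sum_iw_i^lX_i=a_l,\qquad\frac1q\sum_j\|u^j\|^2+\frac\tau r\sum_l\|w^l\|^2\le\frac R{L^2}. \tag{15}$$

Let $Q_j=\sum_ih_{ij}^2$. We use Cauchy–Schwarz, the harmonic–arithmetic mean inequality, and $t^2\le4e^{t-2}$ for $t\ge0$, which is an equality only at $t=2$. They give

$$\frac1q\sum_j\|u^j\|^2\ge\frac1q\sum_j\frac4{Q_j}\ge\frac{4q}{\sum_jQ_j}\ge\frac{4q}{\sum_i|X_i|^2}\ge\frac{qe^2}C=\frac{e^{-N\eta}}N. \tag{16}$$

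The last term is at least $1/N-\eta$, and $\eta/\tau\to0$. Comparing with (14), we obtain as $\eta\to0$

$$\frac1q\sum_j\|u^j\|^2\to\frac1N,\qquad\limsup\frac1r\sum_l\|w^l\|^2\le\frac{N-1}{qN}. \tag{17}$$

**Step 4: The groups are forced.** Suppose that along some sequence $\eta\to0$ there are optimal designs with fewer than $qN$ distinct configurations. The number of runs, the runs and the weights are all bounded. Pass to a subsequence on which $k$ is constant and $X_i$, $u^j$ and $w^l$ converge.

In the limit, every inequality in (16) is an equality. The last two force each limiting run to be one of the points $(2e_j,0)$. The $Q_j$ are equal and sum to $4qN$, so the set $I_j$ of runs tending to $(2e_j,0)$ has exactly $N$ elements. Equality in Cauchy–Schwarz gives $u^j\to\mathbf 1_{I_j}/N$.

Before the limit, (15) gives $\sum_iu_i^jy_{il}=1$, and hence $\sum_i(\sum_ju_i^j)y_{il}=q$. Every coefficient $\sum_ju_i^j$ tends to $1/N$, and $y_{il}\ge0$. So the $y_i$ are bounded, and we may assume that they converge too. Using the same letters for the limits, (15) gives

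$$\sum_{i\in I_j}y_{il}=N,\qquad\sum_{i\in I_j}w_i^l=0,\qquad\sum_iw_i^ly_{il'}=N\,\mathbf 1\{l=l'\}-1. \tag{18}$$

**Step 5: The runs within a group are distinct.** By non-negativity and (18),

$$\sum_i(y_{il}-1)^2=\sum_iy_{il}^2-qN\le qN(N-1).$$

Equality holds only if each group has exactly one run with $y_{il}\ne0$, and then $y_{il}=N$. Also $\sum_iw_i^l(y_{il}-1)=N-1$, so Cauchy–Schwarz gives $\|w^l\|^2\ge(N-1)/(qN)$.

By (17), equality holds in both estimates for every $l$. In particular $w_i^l=(y_{il}-1)/(qN)$. Substituting this into (18) for $l'\ne l$ gives $\sum_iy_{il}y_{il'}=0$. The $N$ limiting vectors $y_i$ in each group are therefore exactly $0,Ne_1,\dots,Ne_r$.

Thus the $qN$ pairs $(h_i,y_i)$ have distinct limits, and the runs $X_i=(h_i,\eta y_i)$ are distinct far enough along the subsequence. This contradicts the choice of the sequence. For all sufficiently small $\eta$, every optimal design has at least $qN$ distinct configurations. $\square$
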